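# FILL-IN AND THE GRADIENT COST OF NEARLY SPARSE HESSIAN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex quadratic in $n$ variables is to be minimized from exact gradients. Its Hessian lies within a factor $\kappa$, in the semidefinite ordering, of an unknown matrix with a given sparsity pattern. A measure $\beta$ of partial fill-in is introduced, which never exceeds the treewidth plus one. For every pattern, a randomized sequence of least change updates finds a matrix with that pattern within a factor $(1+\varepsilon)\kappa$ of the Hessian. The number of gradients is $\beta$ times a polynomial in $\kappa$, $1/\varepsilon$, $\log n$ and the logarithm of a bound on the condition number.

Lower bounds are proved for all randomized methods, for each fixed $\kappa>1$, when the condition number bound is a sufficiently high fixed power of $n$. In this setting the cost is polylogarithmic if and only if the treewidth is. The cost equals $\beta$, up to logarithmic factors, for band patterns, planar patterns, the cubic mesh, and every connected graph of bounded degree with at least $\log n$ variables per node. Thus the five-point mesh needs a bounded number of gradients when sparsity is exact, but about $\sqrt n$ when it is approximate.

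**Key words.** sparse matrix update, positive definite matrix, fill-in, oracle complexity

**AMS subject classifications.** 65K, 90C, 05C

## 1. Background and introduction

This paper concerns the number of gradient evaluations needed to solve

$$\text{minimize}\quad f(x)=\tfrac12x^TGx-b^Tx,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $G$ is positive definite. A step $\delta$ provides the gradient difference $\gamma=G\delta$. A sparsity pattern is a graph $\Gamma$ on the variables, and a symmetric matrix is called *sparse* if its off-diagonal nonzeros are confined to the edges of $\Gamma$. If $G$ is sparse and $\Gamma$ has maximum degree $\Delta$, the column grouping of Curtis, Powell and Reid [9] recovers $G$ from at most $\Delta^2+1$ differences.

Sparse quasi-Newton updates, such as that of Toint [20], instead revise a sparse approximation $B$ as differences become available. Fletcher [10] keeps $B$ positive definite by measuring its change with the function

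$$\psi(A)=\operatorname{tr}A-\ln\det A \tag{1.2}$$

of Byrd and Nocedal [5]. His construction assumes that the pattern can be factorized without fill-in [10, (1.23)], and he asks what happens otherwise. There fill-in is a matter of arithmetic and storage. The count $\Delta^2+1$ suggests that it has no bearing on the number of gradients.

This changes as soon as sparsity is only approximate. Suppose that $\kappa\ge1$ and $\Lambda\ge2$ are known, and that

$$I\preceq G\preceq\Lambda I,\qquad B^*\preceq G\preceq\kappa B^*\quad\text{for some unknown sparse }B^*. \tag{1.3}$$

Let $q(\Gamma,\kappa,\Lambda)$ be the least number of gradient evaluations with which a randomized method can find, for every such problem and with probability at least $0.9$, a point satisfying

$$f(x)-\min f\le\tfrac12\big(f(0)-\min f\big). \tag{1.4}$$

Arithmetic is exact and is not counted. If $B^*$ were known, $O(\sqrt\kappa)$ preconditioned conjugate gradient steps would suffice.

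In §2 a parameter $\beta(\Gamma)$ is defined by filling in only the separators of a decomposition of $\Gamma$. It controls how many random steps are needed to test all sparse matrices at once. This leads in §3 to an update based on (1.2), and to the bound

$$q(\Gamma,\kappa,\Lambda)=O\big(\beta(\Gamma)\,\kappa^{10}\log^3n\,\log^3\Lambda\big) \tag{1.5}$$

for every pattern.

The lower bounds require $\kappa>1$ and a polynomially large $\Lambda$. In §4 it is shown that a complete graph minor or grid minor of order $r$ forces order $r$ evaluations. In §5 such minors are constructed from $\beta$ itself. For a connected graph of bounded degree with $N$ nodes and $c$ variables per node, this makes the dependence on $\beta$ in (1.5) sharp to within $N^{1/c}$ and logarithmic factors. Patterns with one variable per node, and the remaining gaps, are discussed in §6.

Sparse approximation from matrix-vector products is studied by Amsel et al. [1] and by Musco and Ramesh [16]. For a general linear family, a number of products near the square root of its dimension suffices [2]. These results concern unweighted errors, which do not control the quality of a preconditioner. In particular, the cost in [1] is bounded for patterns of bounded degree.

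Jambulapati et al. [12] do use the relative error (1.3). They find a nearly optimal nonnegative combination of a given list of semidefinite matrices, using polylogarithmically many products for fixed $\kappa$. It follows from §4 that this guarantee cannot extend to all positive definite five-point matrices. Kelner et al. [13] obtain a treewidth dichotomy for a different question, the sample size of the preconditioned Lasso. Their use of separators and minors is the closest precedent for the arguments here.

Throughout, $n\ge2$, $\log$ has base two, $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\|\cdot\|$ is the Euclidean or spectral norm. The letter $C$ denotes absolute constants.

## 2. Partial fill-in and a sampling result

A *tree decomposition* of a graph is a tree whose nodes carry sets of variables, called bags. Every edge lies in a bag, and the bags containing any one variable form a nonempty subtree. The least possible size of a largest bag is $\operatorname{tw}(\Gamma)+1$, where $\operatorname{tw}$ is the treewidth. In the language of [10], this is the order of the largest Markowitz submatrix under the best elimination ordering.

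DEFINITION. *The parameter $\beta(\Gamma)$ is the least integer $\beta$ such that some graph $\Gamma'$, obtained by adding edges to $\Gamma$, has a tree decomposition with the following properties.*

(i) *The intersection of any two adjacent bags is a clique of $\Gamma'$.*

(ii) *The principal submatrix of the pattern $\Gamma'$ on any bag has at most $\beta^2$ structural nonzeros.*

The cliques in (i) have at most $\beta$ members. One may fill in every bag, or use a single bag and no fill-in. Hence

$$\beta(\Gamma)\le\min\big(\operatorname{tw}(\Gamma)+1,\ \lceil\sqrt{\operatorname{nnz}(\Gamma)}\,\rceil\big), \tag{2.1}$$

where nnz counts the structural nonzeros, including the diagonal. Clique sums and square roots of parameter counts also bound the rank of semidefinite completions [14].

The following lemma is a form of nested dissection. Write $\beta=\beta(\Gamma)$, and let $\mathbb R^J$ denote the vectors supported on a set $J$.

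LEMMA 2.1. *Let $P\succ0$ be sparse and let $J$ be nonempty. There is a $P$-orthogonal decomposition*

$$\mathbb R^J=\mathcal Z\oplus\mathbb R^{J_1}\oplus\dots\oplus\mathbb R^{J_k},\qquad |J_i|\le|J|/2, \tag{2.2}$$

*and there are subspaces $\mathcal Z_i$ of codimension at most $\beta$ in $\mathcal Z$, with these properties.*

(a) *If $B$ is sparse and $u\in\mathbb R^{J_i}$, then $u^TBv=0$ for $v\in\mathcal Z_i$ and for $v\in\mathbb R^{J_j}$, $j\ne i$.*

(b) *The restrictions to $\mathcal Z$ of the sparse quadratic forms span a space of dimension at most $\beta^2$.*

*Proof.* Take a decomposition as in the definition. Choose a bag $V$ such that each branch at $V$ contains at most $|J|/2$ members of $J\setminus V$. It is found by moving repeatedly into a branch that contains more, since such a move is never reversed.

Let $J_i$ be the part of $J\setminus V$ in branch $i$. Let $S=J\cap V$, and let $S_i$ be the part of $S$ in the adjacent bag of that branch. Distinct sets $J_i$ are not joined by edges, and the neighbours of $J_i$ in $S$ belong to the clique $S_i$.

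For $z\in\mathbb R^S$ define $\Phi z\in\mathbb R^J$ by

$$(\Phi z)_S=z,\qquad(\Phi z)_{J_i}=-P_{J_iJ_i}^{-1}P_{J_iS_i}z_{S_i}.$$

Then (2.2) holds with $\mathcal Z=\operatorname{range}\Phi$. Put $\mathcal Z_i=\{\Phi z:z_{S_i}=0\}$. These vectors vanish on $J_i$ and on its neighbours, which gives (a). Finally, $\Phi^TB\Phi$ is $B_{SS}$ plus terms supported on the blocks $S_i\times S_i$. It therefore has the pattern of $\Gamma'$ on $S$, which gives (b). □

For sparse $B$, the number $\langle B,Y\rangle$ depends only on the sparsity projection of $Y$, which is the central object in [10]. The next theorem shows how accurately random steps determine this projection.

THEOREM 2.1. *Let $P\succ0$ be sparse and let $Y\succeq0$ be arbitrary. Let $\delta_1,\dots,\delta_m$ be independent $N(0,Y)$ vectors, and put $D=m^{-1}\sum_j\delta_j\delta_j^T-Y$. Then*

$$\mathbb E\sup_{\substack{B\ \mathrm{sparse}\\-P\preceq B\preceq P}}|\langle B,D\rangle|\le\big(3+2\sqrt{\log n}\big)\sqrt{2\beta/m}\,\langle P,Y\rangle. \tag{2.3}$$

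*Proof.* Change variables by $x\mapsto P^{1/2}x$. The decompositions (2.2) become orthogonal, the constraint becomes $\|B\|\le1$, and $\langle P,Y\rangle$ becomes $\operatorname{tr}Y$. Put $\omega=\sqrt{2\beta/m}$. Write $D=Y^{1/2}\Xi Y^{1/2}$, where $\Xi=m^{-1}\sum\xi_j\xi_j^T-I$ and the $\xi_j$ are standard normal. Every fixed matrix $F$ satisfies

$$\mathbb E\langle F,\Xi\rangle^2\le2\|F\|_F^2/m. \tag{2.4}$$

A preliminary estimate is needed. Fix orthogonal projectors $\Pi$, $\Pi_i$ and $Q_i$, where the $\Pi_i$ are mutually orthogonal and each $Q_i$ has rank at most $\beta$. Let $X$ range over the matrices with $\|X\|\le1$ and $X=X\Pi=\sum_i\Pi_iXQ_i$. Then

$$\mathbb E\sup_X|\langle X,D\rangle|\le\omega\Big(\operatorname{tr}(\Pi Y)\sum_i\operatorname{tr}(\Pi_iY)\Big)^{1/2}. \tag{2.5}$$

To see this, let the columns of $U_i$ be an orthonormal basis of the range of $Y^{1/2}Q_i$, so that

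$$\langle X,D\rangle=\sum_i\langle\Pi_iXY^{1/2}U_i,\ \Pi_iY^{1/2}\Xi U_i\rangle.$$

The squared Frobenius norms of the first factors sum to at most $\|XY^{1/2}\|_F^2\le\operatorname{tr}(\Pi Y)$. The second factors do not depend on $X$, and by (2.4) their mean squared norms are at most $\omega^2\operatorname{tr}(\Pi_iY)$. The Cauchy–Schwarz inequality gives (2.5).

Now apply Lemma 2.1 to the set of all variables, and recursively to each nonempty $J_i$. At a typical set $J$, let $\Pi$ and $\Pi_i$ project onto the summands in (2.2). Put $\tau_J=\operatorname{tr}(\Pi Y)$ and $\tau'_J=\sum_i\operatorname{tr}(\Pi_iY)$. By (a), the compression of $B$ to the whole space (2.2) is

$$\Pi B\Pi+X+X^T+\sum_i\Pi_iB\Pi_i,\qquad X=\sum_i\Pi_iB\Pi.$$

The last sum is passed to the recursion. Taking $Q_i$ to project onto the orthogonal complement of $\mathcal Z_i$ in $\mathcal Z$, (2.5) bounds the contribution of $X+X^T$ by $2\omega\sqrt{\tau_J\tau'_J}$.

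The term $\Pi B\Pi$ is treated by deflation, as in [15]. Let $Q$ project onto $\beta$ leading eigenvectors of $\Pi Y\Pi$ in $\mathcal Z$, or onto all of $\mathcal Z$ if its dimension is smaller. With $Q'=\Pi-Q$,

$$\Pi B\Pi=\Pi BQ+(Q'BQ)^T+Q'BQ'.$$

Each of the first two terms contributes at most $\omega\tau_J$, by (2.5). Since $\|Q'YQ'\|\le\tau_J/\beta$, the matrix $Y^{1/2}Q'BQ'Y^{1/2}$ has Frobenius norm at most $\tau_J/\sqrt\beta$. By (b) it lies in a fixed space of dimension at most $\beta^2$. The projection of $\Xi$ onto that space has mean squared norm at most $2\beta^2/m$. Hence the third term also contributes at most $\omega\tau_J$.

The spaces $\mathcal Z$ together decompose $\mathbb R^n$, so $\sum_J\tau_J=\operatorname{tr}Y$. The spaces at any one depth of the recursion are mutually orthogonal, and the depth is at most $\log n$. Thus $\sum_J\tau'_J\le\log n\cdot\operatorname{tr}Y$. Summing $3\omega\tau_J+2\omega\sqrt{\tau_J\tau'_J}$ gives (2.3). □

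## 3. A variational update

Under (1.3) the quasi-Newton equation $B\delta=\gamma$ need not hold for $B^*$. It is replaced here by two scalar inequalities that $B^*$ always satisfies. The steps are drawn so as to emphasize directions in which earlier updates were inaccurate. This is a polynomial version of matrix multiplicative weights [3], combined with a homotopy as in [12]. The new ingredient is Theorem 2.1, which permits $B$ to be chosen after the steps have been seen.

There are $s=\lceil\log\Lambda\rceil+2$ stages. They treat $A=G+\sigma I$ for $\sigma=2^{s-2},\dots,2,1,0$. Each starts from a sparse matrix $P$ that is intended to satisfy

$$P\preceq A\preceq4\kappa P, \tag{3.1}$$

and the first uses $P=\sigma I$.

Given $0<\varepsilon\le1$, put $\eta=\varepsilon/(84\kappa^2)$. Let $p$ be the least odd integer exceeding $\eta^{-1}\ln n$, let $T=\lceil p/\eta\rceil$, and let $m$ be the least integer with

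$$\big(4+2\sqrt{\log n}\big)\sqrt{2\beta/m}\le\eta/(20s). \tag{3.2}$$

A stage sets $M_0^+=M_0^-=2I$ and makes $T$ updates. Update $k$ draws independent standard normal vectors $\xi_j^\pm$, $j=1,\dots,m$, and forms

$$\delta_j^\pm=P^{-1/2}(M_{k-1}^\pm)^{(p-1)/2}\xi_j^\pm,\qquad\gamma_j^\pm=A\delta_j^\pm.$$

The matrix $B^{(k)}$ solves the convex problem

$$\begin{aligned}\text{minimize}\quad&\psi(P^{-1}B)\\ \text{subject to}\quad&B\text{ sparse},\qquad\kappa^{-1}P\preceq B\preceq4\kappa P,\\&\textstyle\sum_j(\delta_j^+)^T(B\delta_j^+-\gamma_j^+)\le0,\\&\textstyle\sum_j(\delta_j^-)^T(\gamma_j^--\kappa B\delta_j^-)\le0.\end{aligned} \tag{3.3}$$

The method stops if (3.3) is infeasible. Otherwise it sets $M_k^\pm=M_{k-1}^\pm+L_k^\pm/T$, where

$$L_k^+=\frac{P^{-1/2}(B^{(k)}-A)P^{-1/2}}{4\kappa^2},\qquad L_k^-=\frac{P^{-1/2}(A-\kappa B^{(k)})P^{-1/2}}{4\kappa^2}.$$

The matrices $M_k^\pm$ are held implicitly, and a product with one of them costs one gradient difference. The stage returns $\bar B/(1+\varepsilon/3)$, where $\bar B$ is the mean of the $B^{(k)}$. Half of the returned matrix is the next $P$.

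THEOREM 3.1. *Let (1.3) hold. The method uses*

$$O\big(\beta\,(\kappa^2/\varepsilon)^5\log^3n\,\log^3\Lambda\big)$$

*gradient evaluations. With probability at least $0.9$ it returns a matrix $B$ with pattern $\Gamma$ such that $B\preceq G\preceq(1+\varepsilon)\kappa B$. Consequently (1.5) holds.*

*Proof.* Consider a stage for which (3.1) holds. The matrix $B^*+\sigma I$ lies between $A/\kappa$ and $A$, so it is feasible in (3.3) whatever steps are drawn. Fix a sign and omit it. The bounds in (3.1) and (3.3) give $\|L_k\|\le1$, and hence $M_k\succeq I$.

Given the past, the steps of update $k$ have covariance $Y=P^{-1/2}M_{k-1}^{p-1}P^{-1/2}$. Define $D$ as in Theorem 2.1. The scalar constraint in (3.3) says that $\langle P^{1/2}L_kP^{1/2},Y+D\rangle\le0$. Therefore

$$\langle L_k,M_{k-1}^{p-1}\rangle\le\zeta_k\operatorname{tr}M_{k-1}^{p-1}, \tag{3.4}$$

where $\zeta_k\langle P,Y\rangle$ is the supremum in (2.3) plus $|\langle A,D\rangle|/(4\kappa^2)$. By (2.4) this last term has mean at most $\sqrt{2/m}\,\langle P,Y\rangle$. Thus (3.2) gives $\mathbb E\zeta_k\le\eta/(20s)$. By Markov's inequality, with probability at least $1-1/(10s)$, the mean of $\zeta_1,\dots,\zeta_T$ is at most $\eta$ for both signs. Suppose that this is so.

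Let $h(t)=\operatorname{tr}M^p$, where $M=M_{k-1}+tL_k\succeq I$ and $0\le t\le1/T$. In an eigenbasis of $M$, the weighted arithmetic-geometric mean inequality gives $\operatorname{tr}(L_kM^iL_kM^j)\le\operatorname{tr}(L_k^2M^{i+j})$. It follows that

$$h''\le p(p-1)\operatorname{tr}M^{p-2}\le p^2h,$$

and so $(\ln h)''\le p^2$. Also $(\ln h)'(0)\le p\zeta_k$ by (3.4). Summing over the updates,

$$\ln\operatorname{tr}M_T^p\le\ln n+p\ln2+p\eta+p^2/(2T).$$

Hence $\|M_T\|\le2e^{3\eta}\le2+7\eta$, that is, $T^{-1}\sum_kL_k\preceq7\eta I$. Since $28\kappa^2\eta=\varepsilon/3$ and $P\preceq A$, the two signs give

$$\bar B\preceq(1+\varepsilon/3)A,\qquad(1-\varepsilon/3)A\preceq\kappa\bar B.$$

The returned matrix $B$ therefore satisfies $B\preceq A\preceq(1+\varepsilon)\kappa B$.

The next shifted Hessian lies between $A/2$ and $A$, so $B/2$ satisfies (3.1) for it. As (3.1) holds initially, all $s$ stages succeed with probability at least $0.9$. They use $O(sTmp)$ evaluations, which is the stated number. For (1.5), take $\varepsilon=1$ and add $O(\sqrt\kappa)$ conjugate gradient steps preconditioned by $B$. □

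The filled graph $\Gamma'$ appears only in the analysis. The method needs just an upper bound on $\beta$, and every $B^{(k)}$ has the original pattern.

## 4. Lower bounds from minors

The aim of this section is to conceal a dense problem in a nearly sparse one. Let $K_r$ be the complete graph on $r$ nodes. The first lemma adapts the Wishart argument of Braverman et al. [4] to the criterion (1.4).

LEMMA 4.1. $q(K_r,1,10^6r^5)\ge(r-8)/7$.

*Proof.* Let $A=XX^T$, where $X$ is an $r\times r$ standard normal matrix, and let $b=e_1$. Each $(A^{-1})_{ii}$ is distributed as $1/\chi_1^2$, and $\Pr(\chi_1^2\le t)\le\sqrt t$. So with probability at least $0.98$, both $\operatorname{tr}A\le100r^2$ and $\operatorname{tr}A^{-1}\le10^4r^3$. In that event $10^4r^3(\frac12x^TAx-b^Tx)$ belongs to the stated class. A valid method must therefore achieve (1.4) on this random problem with probability at least $0.88$.

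Fix the random choices of the method, and count its output as a final query. The $k$ queries may be taken to be orthonormal. Suppose that $k\le(r-1)/7$. Let $s_j$ be the maximum of $2b^Tx-x^TAx$ over the span of the first $j$ queries. Eliminating this span leaves a known right-hand side $u_j$ and a Schur complement of order $d=r-j$.

Given the past, this complement is a Wishart matrix of order $d$ with $d$ degrees of freedom. Indeed, in a basis that starts with the next query $v$, such a matrix has the Bartlett form

$$\begin{bmatrix}\alpha&\sqrt\alpha\,\xi^T\\\sqrt\alpha\,\xi&\xi\xi^T+W\end{bmatrix}.$$

Here $\alpha\sim\chi_d^2$, $\xi$ is standard normal, $W$ is square Wishart of order $d-1$, and the three are independent. The query reveals only $\alpha$ and $\xi$, so the assertion follows by induction.

Split $u_j$ into the component $a=v^Tu_j$ and the remainder $u'$. Then $s_{j+1}=s_j+a^2/\alpha$ and $u_{j+1}=u'-a\xi/\sqrt\alpha$. Since $\mathbb E\alpha^{-1}=1/(d-2)$, each step multiplies $\mathbb E\|u_j\|^2$ by at most $(d-1)/(d-2)$. Thus

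$$\mathbb E\|u_j\|^2\le\frac{r-1}{r-j-1},\qquad\mathbb Es_k\le\sum_{j<k}\frac{r-1}{(r-j-1)(r-j-2)}=\frac{k}{r-k-1}\le\frac16.$$

Condition (1.4) requires $s_k\ge\frac12b^TA^{-1}b$. This has probability at most $\Pr(s_k\ge\frac12)+\Pr(\chi_1^2>1)<\frac13+0.32$, a contradiction. Hence $k-1>(r-8)/7$. □

DEFINITION. *A pattern $\Gamma$ on $n$ variables simulates a pattern $\Gamma_0$ on $r$ variables, with constant $\theta\ge1$, if there are matrices $\Omega\succeq0$, $U\in\mathbb R^{n\times r}$ and $Z\in\mathbb R^{r\times n}$ with these properties.*

(i) *$\Omega$ has pattern $\Gamma$, $\Omega U=0$ and $ZU=I$.*

(ii) *$\|Z\|\le1$, $\|U\|^2\le\theta$, $\|\Omega\|\le\theta$, and $\|x-UZx\|^2\le\theta\,x^T\Omega x$ for all $x$.*

(iii) *For every structural nonzero $(i,j)$ of $\Gamma_0$ there is a structural nonzero $(u,v)$ of $\Gamma$ with $(Uz)_u=z_i$ and $(Uz)_v=z_j$ for all $z$.*

LEMMA 4.2. *If $\Gamma$ simulates $\Gamma_0$ and $0<\varepsilon\le1$, then*

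$$q\big(\Gamma,(1+\varepsilon)\kappa,\Lambda'\big)\ge q(\Gamma_0,\kappa,\Lambda),\qquad\Lambda'=(n\theta\kappa\Lambda/\varepsilon)^C.$$

*Proof.* Let $f_0$ have Hessian $G_0$, satisfying (1.3) with a matrix $B_0$ of pattern $\Gamma_0$. Put $\varepsilon'=\varepsilon/3$ and $t=2\kappa n^4\Lambda^2\theta^2/\varepsilon'^2$, and define

$$f(x)=\tfrac12t\,x^T\Omega x+f_0(Zx).$$

One gradient of $f_0$ provides one gradient of $f$. The two functions have the same minimum value, and $f_0(Zx)\le f(x)$. So if $x$ satisfies (1.4) for $f$, then $Zx$ does for $f_0$.

The Hessian of $f$ is $G=t\Omega+Z^TG_0Z$, and $B'=t\Omega+Z^TB_0Z$ satisfies $B'\preceq G\preceq\kappa B'$. In the form $z^TB_0z$, replace each $z_iz_j$ by the product $x_ux_v$ given by (iii). This produces a matrix $F$ of pattern $\Gamma$ with $U^TFU=B_0$ and $\|F\|\le n^2\Lambda$.

Let $B=t\Omega+F$, which is sparse. Writing $z=Zx$ and $e=x-Uz$,

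$$\begin{aligned}|x^T(B-B')x|&=|2e^TFUz+e^TFe|\\&\le\frac{\varepsilon'}\kappa\|z\|^2+\frac{2\kappa n^4\Lambda^2\theta}{\varepsilon'}\|e\|^2\le\varepsilon'x^TB'x,\end{aligned}$$

where $B_0\succeq I/\kappa$ and (ii) have been used. Hence $B^*=B/(1+\varepsilon')$ satisfies $B^*\preceq G\preceq(1+\varepsilon)\kappa B^*$.

Finally, $\|x\|^2\le2\theta(\|z\|^2+x^T\Omega x)\le2\theta\,x^TGx$ and $\|G\|\le t\theta+\Lambda$. Thus $2\theta f$ lies in the required class. □

THEOREM 4.1. *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le1$, $\kappa\ge1+\varepsilon$ and $\Lambda\ge(n/\varepsilon)^{C_0}$. If $\Gamma$ has either $K_r$ or the $3r\times3r$ grid as a minor, then*

$$q(\Gamma,\kappa,\Lambda)\ge(r-8)/7.$$

*Proof.* First, a graph simulates each of its minors (compare [13, §10]). Let the nodes of the minor be represented by disjoint connected sets $V_i$. Let $x^T\Omega x$ be the sum of $(x_u-x_v)^2$ over the edges within each set, plus the sum of $x_u^2$ over the unused variables. Let $Z$ select one variable from each $V_i$, and let $Uz$ equal $z_i$ on $V_i$ and zero on the unused variables. Summing differences along paths verifies (ii) with $\theta=2n^2$, and (i) and (iii) are immediate. Lemmas 4.1 and 4.2 now settle the case of $K_r$.

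For the grid, take an $r\times r$ board. Place a variable at the centre of each cell and one on each side, with adjacent cells sharing their common side. In a typical cell call the centre $y$, the left and right sides $a,a'$, and the lower and upper sides $d,d'$. Let $x^T\Omega x$ be the sum over the cells of

$$(y-a-d)^2+(y-a'-d)^2+(y-a-d')^2, \tag{4.1}$$

with $(a-d)^2$ added in each diagonal cell.

The pattern of $\Omega$ is a minor of the $3r\times3r$ grid. To see this, give each cell a $3\times3$ tile, use three corners for the edges $ad$, $a'd$ and $ad'$, and contract the facing midpoints of adjacent tiles.

The form (4.1) vanishes exactly when $a'=a$, $d'=d$ and $y=a+d$. So the null vectors $Uz$ of $\Omega$ have $a=a'=z_i$ and $d=d'=z_j$ in cell $(i,j)$. The edge $ad$ of this cell verifies (iii) for $K_r$. Let $Z$ select the leftmost variable of each row. Adding residuals along a row and a column shows that every component of $x-UZx$ is $O(r)(x^T\Omega x)^{1/2}$. Thus this pattern simulates $K_r$ with $\theta=O(r^4)$. Apply Lemma 4.2 twice, with $\varepsilon/3$ each time, and then Lemma 4.1. □

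The identity behind (4.1) is the familiar crossing of two signals by means of their sum. That planar patterns admit semidefinite matrices with large nondegenerate null spaces was shown by Colin de Verdière [8].

## 5. Sharpness of the parameter $\beta$

This section shows that a large value of $\beta$ produces the minors required by Theorem 4.1, once several variables are allowed at each node. Let $\Gamma$ be connected, with $N\ge2$ nodes, edge set $E$ and maximum degree $\Delta$. Let $\Gamma[c]$ be the pattern obtained by replacing each structural nonzero with a dense $c\times c$ block. Clearly $\beta(\Gamma[c])\le c\beta(\Gamma)$.

For $X\subseteq E$, let $\partial X$ be the set of nodes that meet both $X$ and $E\setminus X$, and put $\lambda(X)=|\partial X|$. This function is symmetric and submodular, so

$$\lambda(X\setminus X')+\lambda(X'\setminus X)\le\lambda(X)+\lambda(X'). \tag{5.1}$$

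Call a nonnegative weighting $\mu$ of the edges *admissible* if no edge has weight above 4 and

$$\min\big(\mu(X),\mu(E\setminus X)\big)\le\lambda(X)^2\qquad\text{for all }X\subseteq E. \tag{5.2}$$

This has the form of the isoperimetric inequality in the plane. The next lemma is a discrete analogue of Frostman's lemma, proved with a separator recursion of the kind used in [18].

LEMMA 5.1. *There is an admissible weighting of total weight $R^2$, where $R\ge1$ is a power of two and $\beta(\Gamma)\le CR\sqrt{\log N}$.*

*Proof.* Admissibility is preserved by scaling down. Total weight 1 is attainable because $\Gamma$ is connected, and no total exceeds $4|E|$. Let $h\ge2$ be the least integer for which $h^2$ is not attainable. It suffices to prove that $\beta^2\le Ch^2\log N$.

The main step is the following claim. Any $X\subseteq E$ with $|X|\ge2$ and $\lambda(X)\le4h$ can be partitioned into proper subsets $X_i$ such that

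$$\lambda(X_i)\le4h,\qquad\sum_i\lambda(X_i)^2\le2h^2(1+\ln|E|)+32h^2. \tag{5.3}$$

If $\lambda(X)\le4h-2$, split off one edge. Otherwise, for $Z\subseteq E$ let $w(Z)$ count the nodes of $\partial X$ all of whose edges lie in $Z$. Call $Z$ *small* if $\lambda(Z)\le h$ and $w(Z)\le2h$. Single edges are small. Moreover, if $\lambda(Z)\le h$, then $Z$ or its complement is small.

Consider the linear program of maximizing $\mu(E)$ over $\mu\ge0$, subject to $\mu(Z)\le\lambda(Z)^2$ for all small $Z$. A feasible $\mu$ of total weight $h^2$ would be admissible, so the optimal value is below $h^2$. By duality, $E$ has a fractional cover by small sets of cost below $h^2$, where $Z$ costs $\lambda(Z)^2$. Greedy rounding of a fractional cover loses a factor of at most $1+\ln|E|$ [7]. Hence there is a cover by small sets $Z_i$ with

$$\sum_i\lambda(Z_i)^2\le h^2(1+\ln|E|).$$

If two of these sets overlap, (5.1) allows the overlap to be removed from one of them without increasing its value of $\lambda$. That set remains small. So the $Z_i$ may be assumed disjoint.

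Let the $X_i$ be the nonempty sets $X\cap Z_i$. A node of $\partial X_i$ either belongs to $\partial Z_i$ or is counted by $w(Z_i)$. Therefore

$$\lambda(X_i)\le\lambda(Z_i)+w(Z_i)\le3h<\lambda(X),$$

and in particular $X_i\ne X$. As $\sum_iw(Z_i)\le4h$, the claim follows.

Apply the claim recursively, starting from $E$ and ending with single edges. Give a single edge the bag formed by its ends, and give any other set $X$ the bag $\partial X\cup\bigcup_i\partial X_i$. Form $\Gamma'$ by making every $\partial X$ a clique.

A node of $\Gamma$ occurs in exactly the bags of the smallest subtree that joins the leaves representing its edges. So this is a tree decomposition of $\Gamma'$, and the bag of $X$ meets the bag of its parent in $\partial X$. Two nodes of a nonleaf bag that are adjacent in $\Gamma'$ also lie together in another bag, and hence in a neighbouring bag. The pattern on the bag of $X$ is thus the union of the cliques $\partial X$ and $\partial X_i$. By (5.3) it has at most $Ch^2\log N$ nonzeros. □

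The next step uses a theorem of Räcke [17]. For a set $S$ of nodes, let $d(S)$ be the number of edges leaving $S$. The theorem provides a family $\mathcal F$ of node sets, any two nested or disjoint, with the following property. If demands between pairs of nodes total at most $d(S)$ across every $S\in\mathcal F$, then they can be routed simultaneously as fractional flows, with load $O(\log^3N)$ on each edge.

LEMMA 5.2. *With $R$ as in Lemma 5.1, $\Gamma$ contains $R$ connected node sets that intersect pairwise, such that each node lies in at most $\rho=O(\Delta\log^3N)$ of them.*

*Proof.* Move the weight of each edge to one of its ends, giving node weights $\nu(v)\le4\Delta$. Let $X$ consist of the edges assigned to a node set $S$. Every node of $\partial X$ is an end of an edge leaving $S$. Hence (5.2) gives

$$\min\big(\nu(S),\nu(S^c)\big)\le4d(S)^2. \tag{5.4}$$

Order the nodes so that every member of $\mathcal F$ is consecutive. In this order, allot to them half-open intervals of lengths $\nu(v)$ that partition $[0,R^2)$. Number the points of an $R\times R$ grid from $0$ to $R^2-1$, quadrant by quadrant and recursively within quadrants. Map each point to the node whose interval contains its number.

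A run of $\ell$ consecutive points is a union of dyadic squares, with at most six of each side length $2^j\le\sqrt\ell$. So at most $48\sqrt\ell$ grid edges leave the run. A proper nonempty set $S\in\mathcal F$ receives one run of length at most $\nu(S)+1$. Its complement receives at most two runs, each of length at most $\nu(S^c)+1$. By (5.4), and since $d(S)\ge1$, only $O(d(S))$ grid edges have exactly one end mapped into $S$.

Place a unit demand between the images of the ends of each grid edge. Räcke's theorem routes these demands with load $O(\log^3N)$. Choose one path for each demand independently, with probabilities given by its flow. By the Chernoff bound, some such choice also has load $O(\log^3N)$ on every edge.

Let the $i$th set consist of the images of row $i$ and column $i$ of the grid, together with their paths. It is connected, and it meets the $j$th set at the image of $(i,j)$. A node receives at most $4\Delta+1$ grid points and lies on $O(\Delta\log^3N)$ nontrivial paths. This gives the bound on $\rho$. □

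Families of this kind underlie the fractional Hadwiger number of Fox [11].

THEOREM 5.1. *Let $\Gamma$ be connected, with $N\ge2$ nodes and maximum degree $\Delta$. Let $c\ge1$ and $n=cN$, and let $\kappa$ and $\Lambda$ be as in Theorem 4.1. With $\beta=\beta(\Gamma[c])$,*

$$\frac{\beta}{C\,N^{1/c}\Delta^3\log^{10}N}-2\ \le\ q(\Gamma[c],\kappa,\Lambda)\ \le\ C\beta\,\kappa^{10}\log^3n\,\log^3\Lambda.$$

*Proof.* The upper bound is (1.5). For the lower bound, suppose that $r$ connected sets intersect pairwise and use each node at most $c$ times. Giving each set its own variable at each of its nodes produces a $K_r$ minor of $\Gamma[c]$.

If $c\ge\rho$, repeat each set of Lemma 5.2 $\lfloor c/\rho\rfloor$ times, so that $r\ge cR/(2\rho)$.

If $c<\rho$, keep each set independently with probability $\pi=\rho^{-1}(2N\rho)^{-1/c}$. Then discard one member from every group of $c+1$ kept sets that share a node. The expected number remaining is at least

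$$\pi R-N(\rho\pi)^{c+1}=\pi(R-\tfrac12)\ge\frac{R}{4\rho^2N^{1/c}}.$$

In either case one can take $r\ge cR/(4\rho^3N^{1/c})$. Lemma 5.1 gives $\beta\le CcR\sqrt{\log N}$, and Theorem 4.1 completes the proof. □

When $c\ge\log N$, the factor $N^{1/c}$ is at most 2. For bounded degree, fixed $\kappa$ and polynomial $\Lambda$, the two bounds then differ only by logarithmic factors.

## 6. Particular patterns and discussion

This section returns to one variable per node. Fix $\kappa>1$ and $a>C_0$, put $\Lambda=n^a$, and let $n$ be large. Implied constants may now depend on $\kappa$ and $a$. By (1.5) and (2.1),

$$q=O\Big(\min\big(\operatorname{tw}(\Gamma)+1,\sqrt{\operatorname{nnz}(\Gamma)}\big)\log^6n\Big). \tag{6.1}$$

Theorem 4.1 supplies the following converses.

*Arbitrary patterns.* Chuzhoy and Tan [6] show that treewidth $Cg^9\log^Cg$ forces a $g\times g$ grid minor. Hence $q\ge\operatorname{tw}(\Gamma)^{1/10}/C-2$. A family of patterns therefore has polylogarithmic cost if and only if it has polylogarithmic treewidth. Equivalently, its patterns must extend to ones that satisfy Fletcher's no-fill assumption with Markowitz submatrices of polylogarithmic order.

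*Band and planar patterns.* A band of semibandwidth $w<n$ contains $K_{w+1}$ and has treewidth $w$. A planar graph with no $g\times g$ grid minor has treewidth at most $6g-5$ [19]. In both cases $q\ge\operatorname{tw}(\Gamma)/C-2$, which matches (6.1) up to its logarithmic factor. For the square five-point mesh, the cost thus rises from $O(1)$ at $\kappa=1$ to at least order $\sqrt n$ at any fixed $\kappa>1$.

*The cubic mesh.* The seven-point pattern on a cube has a complete minor whose order is a constant times $\sqrt n$ [21], and it has at most $7n$ nonzeros. Its cost is therefore $\sqrt n$ up to logarithmic factors, although its treewidth has order $n^{2/3}$. Complete fill-in overestimates the cost here, which is the reason for introducing $\beta$.

These results count gradients only. The update of §3 involves dense matrix calculations and has not been tested numerically. The following questions remain open.

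- Can the factors $N^{1/c}$ and $\Delta^3$ be removed from Theorem 5.1? For general patterns, the bounds proved here determine $q$ only up to a power and logarithmic factors.
- What is the correct dependence on $\kappa$? No attempt has been made to reduce the exponent in (1.5).
- Can the same gradient count be achieved with arithmetic comparable to a sparse factorization?
- Can the random steps be replaced by those of a line search method, with a Hessian that varies between iterations?

## References

[1] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, and C. Musco, *Fixed-sparsity matrix approximation from matrix-vector products*, SIAM J. Matrix Anal. Appl., 47 (2026), pp. 483–511.

[2] N. Amsel et al., *Query efficient structured matrix learning*, arXiv:2507.19290, 2025.

[3] S. Arora and S. Kale, *A combinatorial, primal-dual approach to semidefinite programs*, J. ACM, 63 (2016), article 12.

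[4] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, Proc. COLT, 2020, pp. 627–647.

[5] R. H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26 (1989), pp. 727–739.

[6] J. Chuzhoy and Z. Tan, *Towards tight(er) bounds for the excluded grid theorem*, J. Combin. Theory Ser. B, 146 (2021), pp. 219–265.

[7] V. Chvátal, *A greedy heuristic for the set-covering problem*, Math. Oper. Res., 4 (1979), pp. 233–235.

[8] Y. Colin de Verdière, *Multiplicities of eigenvalues and tree-width of graphs*, J. Combin. Theory Ser. B, 74 (1998), pp. 121–146.

[9] A. R. Curtis, M. J. D. Powell, and J. K. Reid, *On the estimation of sparse Jacobian matrices*, J. Inst. Math. Appl., 13 (1974), pp. 117–119.

[10] R. Fletcher, *An optimal positive definite update for sparse Hessian matrices*, SIAM J. Optim., 5 (1995), pp. 192–218.

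[11] J. Fox, *Constructing dense graphs with sublinear Hadwiger number*, arXiv:1108.4953, 2011.

[12] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian, *Structured semidefinite programming for recovering structured preconditioners*, arXiv:2310.18265, 2023.

[13] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, *On the power of preconditioning in sparse linear regression*, arXiv:2106.09207, 2021.

[14] M. Laurent and A. Varvitsiotis, *A new graph parameter related to bounded rank positive semidefinite matrix completions*, Math. Program., 145 (2014), pp. 291–325.

[15] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, *Hutch++: Optimal stochastic trace estimation*, Proc. SOSA, 2021, pp. 142–155.

[16] C. Musco and I. Ramesh, *Nearly instance optimal sparse matrix approximation from matrix-vector products*, arXiv:2606.12179, 2026.

[17] H. Räcke, *Minimizing congestion in general networks*, Proc. FOCS, 2002, pp. 43–52.

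[18] N. Robertson and P. D. Seymour, *Graph minors XIII. The disjoint paths problem*, J. Combin. Theory Ser. B, 63 (1995), pp. 65–110.

[19] N. Robertson, P. D. Seymour, and R. Thomas, *Quickly excluding a planar graph*, J. Combin. Theory Ser. B, 62 (1994), pp. 323–348.

[20] Ph. L. Toint, *On sparse and symmetric matrix updating subject to a linear equation*, Math. Comp., 31 (1977), pp. 954–961.

[21] D. R. Wood, *Clique minors in Cartesian products of graphs*, New York J. Math., 17 (2011), pp. 627–682.
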